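# Inference Learning Trains Deep Threshold Networks to Capacity in a Single Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation (BP) needs derivatives, and all-or-none neurons have no useful ones. The inference learning algorithm (IL) is a local alternative to BP. Alonso, Millidge, Krichmar and Neftci identified one IL update with a step of implicit stochastic gradient descent (implicit SGD). They also observed that IL tolerates very large learning rates and does well when examples arrive one at a time. What a long sequence of such steps achieves was left open. We answer this question for the training error of deep networks of binary threshold neurons. From a Gaussian initialization, one pass of IL through a network with $P$ plastic synapses stores a $1-o(1)$ fraction of $P^{1-o(1)}$ arbitrarily labelled examples. This holds for every learning rate between a vanishing threshold and infinity, for every input distribution without heavy atoms, and for widths as small as polylogarithmic. With a tuned learning rate the number of examples is $P/\mathrm{polylog}\,P$, and no algorithm can exceed $O(P\log P)$. In narrow networks IL never forgets, even on worst-case data presented in any order. Exact inference costs $P^{o(1)}$ forward passes per example on average.

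## 1 Introduction

Backpropagation (BP) assigns credit to hidden neurons by differentiating through them. This fits poorly with biological and neuromorphic circuits, whose synapses use local information and whose neurons either fire or stay silent. The inference learning algorithm (IL), which comes from predictive coding [1, 2], assigns credit differently. It first searches for neuron activities of low free energy. It then uses a Hebbian-like rule to make those activities the network's response to the input.

Alonso et al. [3] interpreted IL as implicit SGD. With mini-batch size 1, exact inference and the normalized least mean squares (NLMS) rule, their algorithm IL-prox performs the proximal update. Their simulations and their analysis of linear networks suggest that IL is insensitive to the learning rate, is most effective online, and produces updates that interfere little with one another. The proximal interpretation, however, only guarantees progress on the current example. It does not say whether earlier examples survive. *How much can IL learn from examples it sees only once? Can it train networks that explicit SGD cannot?*

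We start from the observation that the proximal update is defined without derivatives. It therefore makes sense in multilayer perceptrons with hard thresholds, where BP cannot move any hidden weight. For these networks we prove the following. 1) A single pass of IL stores nearly as many examples as the network has synapses, which is optimal up to lower-order factors. 2) This holds for all learning rates above a vanishing threshold, including infinite and adaptively chosen ones. 3) Below a second bound, which is also nearly optimal in narrow networks, every example is classified correctly forever after its first presentation. 4) The required inference is tractable, and repeated noisy forward passes can replace it.

## 2 Related Works

The implicit SGD interpretation of [3] was developed further in [4]. Song et al. [5] argued, largely through simulations, that inferring activities before plasticity reduces interference. Mali et al. [6] studied the stability of predictive coding with smooth activations. Schliserman et al. [7] proved local convergence of sequential projections, which are proximal updates with infinite learning rate, for smooth homogeneous models. None of these works bounds the number of examples that a deep network retains when trained from random initialization.

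Baum [8] asked whether the memory capacity of deep threshold networks is proportional to their number of connections. The upper bound $O(P\log P)$ is due to Baum and Haussler [9]. Vershynin [10] proved a lower bound of order $P/\log^5P$ for separated inputs, and Rajput et al. [11] improved the dependence on the separation. These constructions compute the weights offline from the whole data set. We reach a comparable capacity with a local online rule.

Training guarantees near the parameter count are known for continuous activations. Daniely [12, 13] treated two-layer networks on random inputs, using either SGD from a special initialization or one full-batch step. Bombari et al. [14] treated deep smooth networks under full-batch gradient descent with a special initialization. Their bound counts the weights of one layer and needs width polynomial in the sample size. Our results count all plastic layers and use each example once.

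For threshold units, the idea of changing the neurons nearest to threshold is old. It is the minimal disturbance principle of the Madaline rules [15] and the least action rule [16]. Searching over hidden representations goes back at least to [17]. IL can be read as an exact multilayer form of these heuristics, whose lack of convergence guarantees is noted in [18]. Convex reformulations of batch training appear in [19].

Our proofs borrow several ideas. Deep random networks can decorrelate their inputs and improve their conditioning [20, 21]. For sign activations this chaos has been regarded as an obstacle to training [22], whereas IL makes use of it. Random layers serve as preconditioners in [10]. The sub-Gaussian bound for signs of Gaussian vectors is due to Barber and Kolar [23]. We also use the first-moment method for branching random walks and the ghost samples of statistical learning theory.

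## 3 Background and Notation

### 3.1 Notation

| Term | Description |
|---|---|
| $m$, $L$ | Width and number of plastic hidden layers |
| $N=mL$ | Number of plastic hidden neurons |
| $P=(N+1)m$, $\Lambda=\log P$ | Number of plastic synapses and its logarithm |
| $f(z)=\mathrm{sign}(z)/\sqrt m$ | Activation, applied entrywise |
| $W_l$ | Weight matrix with pre-synaptic layer $l$ |
| $w_j$, $l(j)$ | Incoming weights and layer of neuron $j$ |
| $h_l=W_{l-1}f(h_{l-1})$ | Feedforward (FF) activity |
| $\hat h_l$ | Target activity |
| $p_l=W_{l-1}f(\hat h_{l-1})$ | Local prediction |
| $e_l=\hat h_l-p_l$ | Local error |
| $\mu=1/N$ | Margin |

Inputs lie in $\mathcal H=\{\pm1/\sqrt m\}^m$. Shorter binary inputs can be padded. An input first passes through $L_0$ fixed layers $u\mapsto f(Wu)$ of width $m$, which produce a code $u_0\in\mathcal H$. We set $f(h_0)=f(\hat h_0)=u_0$.

The code is followed by $L$ plastic hidden layers and one output neuron, with parameters $\theta=(W_0,\dots,W_L)$. The predicted label is $\mathrm{sign}(h_{L+1})$. All fixed and initial weights are independent $N(0,1)$ variables. This is the usual variance $1/m$ initialization with the scale moved into $f$.

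### 3.2 Inference Learning with Threshold Neurons

We use the standard free energy
$$F=\frac12\sum_{l=1}^{L+1}\|\hat h_l-p_l\|^2 .$$
Activities are *admissible* for a label $y\in\{\pm1\}$ if $|\hat h_j|\ge\mu$ for every hidden neuron $j$ and $y\hat h_{L+1}\ge\mu$. Each neuron must therefore commit to one side of its threshold.

> **Algorithm 1: IL on an example $(x_t,y_t)$ with learning rate $\alpha_t\in(0,\infty]$**
>
> 1. *Compute local targets.* Minimize $F$ over admissible $\hat h$, breaking ties by any fixed rule.
> 2. *Update weight matrices.* If the minimum is at most $\alpha_t$, set $W_l\leftarrow W_l+e_{l+1}f(\hat h_l)^T$ for all $l$. Otherwise do nothing.

Since $\|f(\hat h_l)\|=1$, step 2 is the NLMS rule. If the update is made, we say that the example is *stored*.

The signs $s=(s_1,\dots,s_L)$ of the hidden targets form a *pattern*. We write $u_l=s_l/\sqrt m$ and put $s_j=y$ for the output neuron. Minimizing over magnitudes with the pattern fixed gives
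$$p_j=\langle w_j,u_{l(j)-1}\rangle,\qquad e_j=s_j(\mu-s_jp_j)_+,\qquad 2F(s)=\sum_j(\mu-s_jp_j)_+^2. \tag{1}$$

## 4 Theoretical Results

### 4.1 Implicit Gradient Descent

Let $\ell(\theta;x,y)=0$ if the FF activities on $x$ are admissible for $y$, and let $\ell=1$ otherwise. This is the zero-one loss with a margin at every neuron. The equivalence of [3] takes the following exact form.

**Proposition 4.1.** *Algorithm 1 returns a minimizer of $\ell(\theta;x_t,y_t)+\|\theta-\theta^{(t-1)}\|^2/(2\alpha_t)$. For $\alpha_t=\infty$ it returns a nearest point of zero loss.*

*Proof.* The zero set of $\ell$ is the union, over patterns $s$, of the sets $\{\theta:s_j\langle w_j,u_{l(j)-1}\rangle\ge\mu\text{ for all }j\}$. Each is a product of half-spaces with unit normals. By (1), its squared distance from $\theta^{(t-1)}$ is $2F(s)$, and the NLMS update is its nearest point. The best objective value on the zero set is thus $\min_sF(s)/\alpha_t$. Elsewhere the objective is at least 1, and leaving the weights unchanged costs at most 1. ∎

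### 4.2 Main Results

Throughout, $C_0$ and $C$ are suitably large absolute constants. We assume
$$m\ge\Lambda^8,\qquad L\ge C\log\Lambda,\qquad L_0=\lceil C\log m\rceil,$$
and we write
$$Q=\exp(C\Lambda^{2/3})=P^{o(1)},\qquad \alpha_{\rm lo}=\frac{(\log\Lambda)^3}{N^2},\qquad \alpha_{\rm hi}=\frac{(C_0\Lambda)^2}{2N^2}.$$

**Theorem 4.1 (One pass reaches capacity).** *Let $x_1,\dots,x_T$ be independent draws from any distribution on $\mathcal H$ whose atoms have mass at most $P^{-7}$. Each label $y_t$ and learning rate $\alpha_t$ may depend on the initial weights, on $x_1,\dots,x_t$, and on independent randomness. Run Algorithm 1 once on each example. The following hold with probability at least $1-C/\Lambda$.*

*(a) If $\alpha_t\in[\alpha_{\rm lo},\infty]$ for all $t$, the fraction of the $T$ examples that the final network misclassifies is at most*
$$\frac1\Lambda+Q\,\frac TP .$$

*(b) If $\alpha_t=\alpha_{\rm lo}$ for all $t$, the same bound holds with $\Lambda^6$ in place of $Q$.*

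*For uniformly distributed inputs no fixed layers are needed.*

For example, part (b) stores all but a $2/\log P$ fraction of $P/\log^7P$ examples. The range of learning rates is nearly the largest possible. By (1), changing any sign costs energy at least $\mu^2/2$. So if $\alpha_t<1/(2N^2)$, a misclassified example causes no update at all.

The second theorem removes all randomness from the data and allows training to continue indefinitely.

**Theorem 4.2 (No forgetting).** *Fix any $T\le P/(Q\sqrt m)$ inputs in $\mathcal H$, no two of them equal or opposite. With probability at least $1-C/\Lambda$ over the initial weights, the following holds for every labelling, every finite or infinite order of presentation with repetitions, and all learning rates $\alpha_t\in[\alpha_{\rm hi},\infty]$. Each example is classified correctly at all times after its first presentation.*

When $m=P^{o(1)}$, this covers $P^{1-o(1)}$ examples. IL then makes at most one mistake per example, although no single layer has enough weights to hold the data.

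The classical counting argument [9] shows that no algorithm can do much better.

**Proposition 4.2.** *Give any $T\ge CP\log P$ inputs independent uniform labels. With probability at least $1-e^{-T/16}$, no $\theta$ classifies three quarters of them correctly.*

The gradient of the output with respect to the hidden weights vanishes almost everywhere. BP therefore trains only the $m$ output weights, and the same count limits it to $O(m\log m)$ examples.

The intuition for the theorems is as follows. Among $N$ neurons, a few have inputs within about $1/N$ of threshold. Flipping one of them costs almost no energy, yet it re-randomizes the later layers and so the output. Inference can therefore obtain either label through tiny changes at $O(\log P)$ neurons. Different examples use different neurons, so each neuron serves roughly $T/N$ examples. A neuron with $m$ synapses can serve almost $m$ nearly orthogonal inputs, which gives $T\approx Nm$.

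The difficulty is that inference minimizes globally over weights that earlier examples have changed, and any change can reroute all later layers. We show that inference stays inside a small family of patterns determined by the *initial* weights. This family has a restricted isometry property at every depth, which controls interference on both future and past examples.

The same confinement makes inference tractable. In a *noisy pass*, layers are computed in order, and each hidden neuron independently takes the sign opposite to its prediction $p_j$ with probability $1/(1+e^{\beta p_j^2})$. Here $\beta=N^2/(2(C_0\Lambda)^{4/3})$.

**Proposition 4.3 (Cost of inference).** *In Theorem 4.1(a), let $T\le P/(2Q)$. The following hold with probability at least $1-C/\Lambda$.*

*(a) Depth-first search computes all $T$ updates exactly in $O(QPT)$ arithmetic operations.*

*(b) Suppose that, for each example, we instead repeat noisy passes until one gives a pattern with $F(s)\le\alpha_{\rm hi}$, and update with that pattern. Then the error bound of Theorem 4.1(a) still holds, and at most $QT$ passes are used.*

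Finally, the errors left by a single pass can be removed at every width if the inferred patterns are remembered.

**Proposition 4.4 (Replay).** *In Theorem 4.1(a), let $T\le P/(2Q)$ and $\alpha_t\ge\alpha_{\rm hi}$. After the pass, cycle through the examples and apply the NLMS update with each example's pattern held fixed. With probability at least $1-C/\Lambda$, the training error is zero after finitely many cycles and stays zero.*

The proofs are in the appendix.

## 5 Limitations

These theorems concern optimization and storage. They say nothing about test error, and the mechanism gives no reason to expect generalization or recall from corrupted inputs. Labels are binary, the loss requires a margin at hidden neurons, and correlated inputs need $O(\log m)$ fixed layers. Inference uses search or sampling in place of gradient descent on activities. The bounds are asymptotic, and we report no simulations. For wide networks with $P/(Q\sqrt m)<T<P/Q$, we do not know whether Algorithm 1 reaches exactly zero error without remembered patterns.

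## 6 Discussion

On smooth losses, explicit and implicit SGD agree to first order in the learning rate, which can make IL look like a more stable version of BP. In threshold networks they differ completely. Explicit SGD cannot change a hidden weight, while implicit SGD uses nearly the full capacity of the network in one pass. Insensitivity to the learning rate, effectiveness online and low interference all hold here over a whole training run. They have a common cause: inference finds the few neurons, anywhere in the network, at which an error is cheapest to correct.

## 7 Broader Impacts

This is a mathematical study, and we foresee no direct societal harm from it.

---

# Appendices

## A Preliminaries

The letters $C,c$ denote positive absolute constants that may change between occurrences. Except in Proposition 4.2, we may assume that $P$ exceeds any fixed constant, since the probability bounds are otherwise empty. The constant $C_0$ is fixed after Lemma B.4, whose proof does not use it.

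Fix a deterministic radius $r$ with $8\le r\le C_0\Lambda$, and put
$$R=r\mu,\qquad D=\exp\big(\tfrac32r^{2/3}\big)\le P,\qquad \beta=\frac{N^2}{2r^{4/3}} .$$
Then $\beta R^2=r^{2/3}/2$ and $N/\sqrt{2\beta}=r^{2/3}$.

For an input and a prefix $s=(s_1,\dots,s_l)$ of a pattern, define the *initial* predictions and the initial cost by
$$z_j=\langle w_j^{(0)},u_{l(j)-1}\rangle,\qquad V(s)=\sum_{j:\,l(j)\le l}(-s_jz_j)_+^2 .$$
The prefix is *cheap* if $V(s)\le R^2$. Its last vector $u_l$ is then a *cheap vector* of the input at layer $l$. The code $u_0$ is the only cheap vector at layer 0.

The cheap prefixes of length $l$ depend only on $u_0$ and $W_0^{(0)},\dots,W_{l-1}^{(0)}$. Each extends to a cheap pattern by following the FF signs. Hence an input has no more cheap prefixes of a given length than it has cheap patterns.

A *pool* is a list of at most $P^3$ inputs, no two equal or opposite, of which $T\le P$ are designated as training inputs. The pool and the designation are independent of the weights.

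We use the following covariance bound [24, Theorem 5.39 and Remark 5.40]. Let $\xi_1,\dots,\xi_m\in\mathbb R^k$ be i.i.d. with $\mathbb Ee^{\langle a,\xi_1\rangle}\le e^{3\|a\|^2/2}$ for all $a$, and let $k\Lambda\le m$. Then, with probability at least $1-P^{-8k}$,
$$\Big\|\frac1m\sum_j\xi_j\xi_j^T-\mathbb E\xi_1\xi_1^T\Big\|\le C_1\sqrt{k\Lambda/m}, \tag{2}$$
where $C_1\ge1$ is an absolute constant.

**Proof of Proposition 4.2.** By Sauer's lemma, a neuron with $m$ weights realizes at most $(T+1)^m$ sign vectors on $T$ given inputs. Going through the neurons in order, the network realizes at most $(T+1)^P$ labellings. By Hoeffding's inequality, each agrees with three quarters of the random labels with probability at most $e^{-T/8}$. Finally, $P\log(T+1)\le T/16$ when $T\ge CP\log P$. ∎

## B Properties of the Random Network

### B.1 There Are Few Cheap Patterns

**Lemma B.1.** *For a fixed code $u_0$, the expected number of cheap patterns is at most $D$. With probability at least $1-P^{-3}$, every cheap pattern has at most $C\Lambda$ neurons with $|z_j|\le R$.*

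*Proof.* For a fixed pattern, the $z_j$ are independent standard normal variables. So for every even function $\psi\ge0$ and $g\sim N(0,1)$,
$$\mathbb E\sum_se^{-\beta V(s)}\prod_{j\text{ hidden}}\psi(z_j)=\Big(\mathbb E\big[(1+e^{-\beta g^2})\psi(g)\big]\Big)^N. \tag{3}$$
Take $\psi=1$ and use $\mathbb Ee^{-\beta g^2}\le(2\beta)^{-1/2}$. The expected number of cheap patterns is then at most $\exp(\beta R^2+N/\sqrt{2\beta})=D$.

Next take $\psi(z)=1+\mathbf 1\{|z|\le R\}$ and use $\Pr(|g|\le R)\le R$. The probability that some cheap pattern has at least $n$ hidden neurons with $|z_j|\le R$ is at most $De^{2r}2^{-n}$. This is at most $P^{-3}$ for $n=C\Lambda$. The output neuron adds at most one. ∎

### B.2 The Effect of One Random Layer

Here $W$ is an $m\times m$ standard Gaussian matrix.

**Lemma B.2.** *Let $v_1,\dots,v_k$ be unit vectors whose Gram matrix satisfies $\|G-I\|\le\delta\le1/2$, and let $k\Lambda\le m$. With probability at least $1-P^{-8k}$, the Gram matrix $G'$ of the vectors $f(Wv_i)$ satisfies*
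$$\|G'-I\|\le\tfrac23\delta+C_1\sqrt{k\Lambda/m}.$$

*Proof.* The matrix $G'$ is the average of $m$ independent copies of $\xi\xi^T$, where $\xi=\mathrm{sign}(g)$ and $g\sim N(0,G)$. Its mean has entries $\frac2\pi\arcsin G_{ii'}$. The Taylor coefficients of arcsine are nonnegative, and Hadamard products satisfy $\|A\circ B\|\le\|A\|\|B\|$. Expanding in Hadamard powers of $G-I$ therefore gives
$$\|\mathbb EG'-I\|\le\tfrac2\pi\arcsin\delta\le\tfrac23\delta .$$

It remains to check the hypothesis of (2), for which we follow [23, Lemma 4.5]. Write $g=g'/\sqrt2+Ag''$, with $g',g''$ independent standard Gaussian vectors and $A=(G-I/2)^{1/2}$. Note that $\|A\|\le1$. Given $g''$, the coordinates of $\xi$ are independent with mean $\mathrm{erf}(Ag'')$. Hoeffding's lemma gives
$$\mathbb E[e^{\langle a,\xi\rangle}\mid g'']\le\exp\big(\langle a,\mathrm{erf}(Ag'')\rangle+\|a\|^2/2\big).$$
The function $\langle a,\mathrm{erf}(Ag'')\rangle$ is odd and $(2\|a\|/\sqrt\pi)$-Lipschitz in $g''$. Gaussian concentration yields $\mathbb Ee^{\langle a,\xi\rangle}\le e^{(1+4/\pi)\|a\|^2/2}$, and $1+4/\pi<3$. ∎

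For $u,u'\in\mathcal H$ define $d(u,u')=(1-|\langle u,u'\rangle|)/2$. It is at least $1/m$ unless $u=\pm u'$.

**Lemma B.3.** *Let $u\ne\pm u'$, $v=f(Wu)$ and $v'=f(Wu')$. With probability at least $1-P^{-8}$,*
$$d(v,v')\ge\tfrac12\sqrt{d(u,u')},\qquad |\langle v,v'\rangle|\le\tfrac2\pi\arcsin|\langle u,u'\rangle|+C\sqrt{\Lambda/m}.$$
*If a pair obeys these bounds through $\lceil\log_2\log_2m\rceil+n$ consecutive layers, its final inner product has absolute value at most $(3/4)^n+C\sqrt{\Lambda/m}$.*

*Proof.* By symmetry, assume $\langle u,u'\rangle\ge0$, and write $d=d(u,u')$. The coordinates of $v$ and $v'$ disagree independently with probability
$$\eta=\tfrac2\pi\arcsin\sqrt d\in\big[\tfrac2\pi\sqrt d,\tfrac12\big].$$
We have $m\eta\ge\frac2\pi\sqrt m\ge\frac2\pi\Lambda^4$. By Chernoff's bound, with the stated probability the fraction $\hat\eta$ of disagreements satisfies $|\hat\eta-\eta|\le C\sqrt{\eta\Lambda/m}\le\eta/5$. Hence $d(v,v')=\min(\hat\eta,1-\hat\eta)\ge4\eta/5\ge\sqrt d/2$. The second bound follows from $\langle v,v'\rangle=1-2\hat\eta$ and $1-2\eta=\frac2\pi\arcsin\langle u,u'\rangle$.

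Each layer replaces $4d$ by at least its square root. From layer $\lceil\log_2\log_2m\rceil$ onward we thus have $4d\ge1/2$, so the absolute inner product is at most $3/4$. On $[0,3/4]$ we have $\frac2\pi\arcsin\rho\le\frac34\rho$. Iterating the second bound gives the last claim. ∎

### B.3 Both Labels Are Within Reach

For a pattern $s$ and a label $y$, let
$$U(s,y)=\sum_j(2\mu-s_jz_j)_+^2,$$
where the sum includes the output neuron. Note that $V(s)\le U(s,y)$.

**Lemma B.4.** *Fix $u_0$ and any $r$ with $8\le r\le\Lambda^{3/2}$. With probability at least $1-Ce^{-cr}-P^{-4}$, each label $y$ has a pattern with $U(s,y)\le R^2$.*

*Proof.* Let $s^0$ be the FF pattern at initialization. Revealing the layers in order shows that its $z_j$ are independent standard normal variables. The number of neurons in the first $\lceil L/2\rceil$ layers with $|z_j|\le R/4$ is therefore binomial, with mean at least $r/11$. With probability at least $1-e^{-cr}$, there are at least $q=\lceil r/22\rceil$ of them.

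Let $j_1,\dots,j_q$ be the first $q$ such neurons. Obtain $s^a$ from $s^0$ by flipping neuron $j_a$ and following the FF signs in all later layers. At each layer these patterns depend only on the weights below it. So Lemma B.3 applies conditionally, layer by layer, to the pairs $(s^0,s^a)$ after the flip and to the pairs $(s^a,s^b)$ after both flips. The total failure probability is at most $(q+1)^2LP^{-8}\le P^{-4}$.

For this we must check that $s^a$ and $s^b$ are neither equal nor opposite at the layer of the later flip. If the flips are in the same layer, the two patterns differ there in exactly two coordinates. If $j_a$ is in an earlier layer than $j_b$, the pair $(s^0,s^a)$ has $d\ge1/(2\sqrt m)$ at layer $l(j_b)$. Flipping $j_b$ changes $d$ by at most $1/m$, so it stays positive.

At least $\lfloor L/2\rfloor$ layers remain. Since $L\ge C\log\Lambda$ and $m\ge\Lambda^8$, the vectors $u_L^a$ have pairwise inner products at most $1/(4q)$ in absolute value. Their Gram matrix $G$ thus satisfies $\|G-I\|\le1/4$.

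Given the hidden weights, the $q$ output predictions have law $N(0,G)$. Its density is at most $(5/3)^{q/2}$ times that of $N(0,\frac54I)$. For each $y$, the probability that all $q$ patterns have $yz_{\rm out}<2\mu$ is therefore at most
$$\big(\sqrt{5/3}\,(\tfrac12+\mu)\big)^q\le(2/3)^q .$$

Finally, count the hidden neurons with $|z_j|\le2\mu$ along $s^0$, and along each $s^a$ after its flip. Each of these $q+1$ counts is dominated by a $\mathrm{Bin}(N,2/N)$ variable. Each therefore exceeds $r^2/16$ with probability at most $Ce^{-r^2/16}$.

Outside these events, choose $a$ with $yz_{\rm out}\ge2\mu$. The output neuron contributes nothing to $U(s^a,y)$. The flipped neuron contributes at most $(2\mu+R/4)^2\le R^2/4$. The others contribute at most $4\mu^2\cdot r^2/8=R^2/2$. ∎

We now fix $C_0$ so that the failure probability in Lemma B.4 is at most $P^{-3}$ when $r=C_0\Lambda$.

### B.4 Cheap Vectors of Different Inputs Are Nearly Orthogonal

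Let $\delta_l(k)$ be the largest value of $\|G-I\|$, where $G$ ranges over Gram matrices of at most $k$ cheap layer-$l$ vectors belonging to *different* members of the pool.

**Lemma B.5.** *There is an absolute constant $C_2$ such that, with probability at least $1-C/P$,*
$$\delta_l(k)\le\delta(k):=C_2\sqrt{k\Lambda/m}$$
*for all $0\le l\le L$ and all $k$ with $\delta(k)\le1/8$.*

*Proof.* Let $k_0$ be the largest such $k$, and take $C_2\ge9C_1$.

*The fixed layers.* Let $\tilde\delta(k)$ be the analogous quantity for the representations of the pool at a fixed layer. By a union bound, with probability at least $1-C/P$, Lemmas B.2 and B.3 hold at every fixed layer for all pairs and all sets of at most $2k_0$ pool members that meet their hypotheses. Lemma B.3 gives $\tilde\delta(2)\le1/8$ after $O(\log m)$ layers.

Suppose $\tilde\delta(k)\le1/8$ for an even $k\le k_0$. Split any $2k$ vectors into four equal groups. Each of the sixteen blocks of $G-I$ has norm at most $\tilde\delta(k)$, so $\tilde\delta(2k)\le4\tilde\delta(k)\le1/2$. Six further layers give
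$$\tilde\delta(2k)\le\tfrac12(2/3)^6+3C_1\sqrt{2k\Lambda/m}\le1/8 .$$
After $O(\log m)$ such doublings, $\tilde\delta(k_0)\le1/8$. Another $n$ layers give $\tilde\delta(k)\le(2/3)^n+3C_1\sqrt{k\Lambda/m}$ for all $k\le k_0$. Taking $n\ge C\log m$ proves the claim for $l=0$.

For an i.i.d. uniform pool with no fixed layers, the claim for $l=0$ follows directly from (2), applied to the $m$ coordinates, and a union bound.

*The plastic layers.* By Lemma B.1 and Markov's inequality, the pool has at most $P^5$ cheap prefixes of each length with probability at least $1-1/P$. Condition on everything below $W_l^{(0)}$. Suppose that this bound and the claim both hold at layer $l$.

A cheap vector at layer $l+1$ is obtained from $f(W_l^{(0)}u)$, for a cheap vector $u$ of the same input, by flipping some coordinates with $|\langle w_j^{(0)},u\rangle|\le R$. The number of such coordinates is binomial with mean at most $mR\le C_0\Lambda$. It is at most $C\Lambda$ for every $u$, except with probability $P^{-3}$. Also, Lemma B.2 holds for all relevant sets of at most $k_0$ vectors, except with probability $\sum_kP^{5k}P^{-8k}\le2P^{-3}$.

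For $k$ vectors, the flips perturb an $m\times k$ matrix of norm at most $\sqrt2$ by a matrix of Frobenius norm at most $C\sqrt{k\Lambda/m}$. The latter is at most 1 when $C_2$ is large. Hence
$$\delta_{l+1}(k)\le\tfrac23\delta_l(k)+C'\sqrt{k\Lambda/m},$$
where $C'$ does not depend on $C_2$. Choosing $C_2\ge3C'$ closes the induction. A union bound over the $L\le P$ layers finishes the proof. ∎

### B.5 No Neuron Is Overloaded

An input *touches* neuron $j$ if it has a cheap vector $u$ at layer $l(j)-1$ with $|\langle w_j^{(0)},u\rangle|\le R$. Put
$$K=\big\lceil 20\,r\Lambda D\,T/N+3\Lambda\big\rceil .$$

**Lemma B.6.** *If $\delta(K)\le1/8$, then with probability at least $1-C/\Lambda$, every neuron is touched by fewer than $K$ training inputs.*

*Proof.* By Markov's inequality, the training inputs have at most $Z=\Lambda DT$ cheap patterns in total with probability at least $1-1/\Lambda$. Fix $j$ and condition on everything below its layer. Suppose that the training inputs have at most $Z$ cheap vectors at layer $l(j)-1$, and that the bound of Lemma B.5 holds there.

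Take $K$ of these vectors from different inputs. Their inner products with $w_j^{(0)}$ are jointly Gaussian with covariance at least $I/2$, so their density is at most $\pi^{-K/2}$. They all lie in $[-R,R]$ with probability at most $(2R)^K$. Hence $K$ inputs touch $j$ with probability at most
$$(2RZ)^K/K!\le(2eRZ/K)^K\le e^{-K}\le P^{-3}.$$
Sum over the neurons. ∎

## C IL Avoids Interference between Examples

### C.1 Clean Steps

Call step $t$ *clean* if $|\langle w_j^{(t-1)}-w_j^{(0)},u\rangle|\le\mu$ for every neuron $j$ and every cheap vector $u$ of $x_t$ at layer $l(j)-1$. The energy of a prefix is the part of (1) that comes from its layers.

**Lemma C.1.** *On a clean step the following hold.*

*(a) Every prefix with $2F\le R^2$ is cheap.*

*(b) A pattern with $2F\le R^2$ has $s_jz_j\ge-R$ for all $j$. Its update changes only neurons with $|z_j|\le R$, which $x_t$ touches.*

*(c) If $U(s,y_t)\le R^2$, then $2F(s)\le U(s,y_t)$.*

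*Proof.* If the prefix below neuron $j$ is cheap, then $|p_j-z_j|\le\mu$. Therefore
$$(-s_jz_j)_+\le(\mu-s_jp_j)_+\le(2\mu-s_jz_j)_+ . \tag{4}$$
The left inequality gives (a) by induction on the layer, and then gives $s_jz_j\ge-R$. If $e_j\ne0$, the right inequality gives $s_jz_j<2\mu\le R$. This proves (b). In (c) the pattern is cheap because $V\le U$, so the right inequality applies at every neuron. ∎

### C.2 Interference at One Neuron

Define
$$\varepsilon=r^2\,\delta(2K)^2\,\lceil\log_2(2K)\rceil^2 .$$
If $\varepsilon<1$, then $\delta(2K)<1/8$ and $K\le m$.

**Lemma C.2.** *Assume $\varepsilon<1$ and the event of Lemma B.5. Let $v_1,\dots,v_n$ be cheap vectors at one layer, belonging to different pool members. Let $a\in[-R,R]^n$ have at most $K$ nonzero entries.*

*(a) Fewer than $K$ other pool members have a cheap vector $u$ at this layer with $|\sum_ia_i\langle v_i,u\rangle|\ge\mu$.*

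*(b) At most $\varepsilon\|a\|^2/R^2$ indices $i$ satisfy $|\sum_{i'>i}a_{i'}\langle v_{i'},v_i\rangle|\ge\mu$.*

*Proof.* (a) Suppose there were $K$ such members, and choose one such vector from each. Form the Gram matrix $G$ of these vectors together with the $v_i$ for which $a_i\ne0$. The $K$ sums are obtained by applying a block of $G-I$ to $a$. Hence $K\mu^2\le\delta(2K)^2KR^2$, which contradicts $r\delta(2K)<1$.

(b) Let $A$ be any set of at most $K$ such indices, and let $G$ be the Gram matrix indexed by $A\cup\operatorname{supp}a$. The sums are entries of $Ea$, where $E$ is the strictly upper triangular part of $G-I$.

By repeatedly halving the index set, $E$ is a sum of at most $\lceil\log_2(2K)\rceil$ matrices. Each consists of blocks of $G-I$ in disjoint rows and columns, so each has norm at most $\delta(2K)$. Thus $|A|\mu^2\le\|Ea\|^2\le\varepsilon\|a\|^2/r^2$, which means
$$|A|\le\varepsilon\|a\|^2/R^2\le\varepsilon K<K.$$
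So the full set of such indices has fewer than $K$ elements, and the bound applies to it. ∎

### C.3 Proof of Theorem 4.1

Let $r_{\rm lo}=\sqrt2(\log\Lambda)^{3/2}$, so that $2\alpha_{\rm lo}=(r_{\rm lo}\mu)^2$. Take $r=C_0\Lambda$ in part (a) and $r=r_{\rm lo}$ in part (b).

**Parameters.** We may assume that the claimed bound is less than 1, so $T\le P$. Using $Nm\ge P/2$ and $m\ge\Lambda^8$,
$$\varepsilon\le\frac{Cr^2\Lambda^3K}{m}\le Cr^3\Lambda^4D\,\frac TP+\frac1{2\Lambda}. \tag{5}$$
In part (a), the coefficient of $T/P$ is at most $Q$. In part (b), $D\le\Lambda^{1.9}$, so the coefficient is at most $\Lambda^6$. In both cases $\varepsilon<1$.

**Good events.** Generate the data by drawing a pool of $P^3$ independent inputs and then sampling $x_1,\dots,x_T$ from it uniformly without replacement. This gives the correct law. Two pool members are equal or opposite with probability at most $1/P$.

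With probability at least $1-C/\Lambda$, the events of Lemmas B.5 and B.6 hold, together with the following two.

- The conclusion of Lemma B.4 with radius $C_0\Lambda$ holds for every training input.
- The conclusion of Lemma B.4 with radius $r_{\rm lo}$ holds for all but $T/(2\Lambda)$ training inputs. This follows from Markov's inequality, since $Ce^{-cr_{\rm lo}}+P^{-4}\le\Lambda^{-2}$.

**Every step is clean.** Let $A_t$ be the event that the conclusion of Lemma B.5 holds, that every update before step $t$ used a cheap pattern with $2F\le R^2$, and that no neuron has been changed more than $K$ times. This event is determined by the pool, the initial weights and the history before step $t$. Given these, $x_t$ is uniform among the unused pool members.

On $A_t$, each $w_j^{(t-1)}-w_j^{(0)}$ is a combination of at most $K$ cheap vectors of different inputs, with coefficients in $[-R,R]$. By Lemma C.2(a), at most $(N+1)K\le P$ unused pool members would make the step unclean. Therefore
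$$\sum_{t\le T}\Pr(A_t\text{ holds and step }t\text{ is not clean})\le\frac{TP}{P^3-T}\le\frac2P .$$

Exclude this event as well, and argue by induction from $A_1$. If $A_t$ holds, step $t$ is clean. Any update at this step has $2F\le R^2$. In part (a) this follows from Lemmas B.4 and C.1(c), because inference minimizes $F$. In part (b) it follows from $2\alpha_t=R^2$. By Lemma C.1, the pattern is cheap and only neurons touched by $x_t$ change. Lemma B.6 then gives $A_{t+1}$.

**Few examples are skipped.** If Lemma B.4 holds for $x_t$ with radius $r_{\rm lo}$, then Lemma C.1(c) gives $\min F\le\alpha_{\rm lo}\le\alpha_t$. So all but $T/(2\Lambda)$ examples are stored.

**Few examples are forgotten.** For a stored example $t$, let $s_{tj}$, $u_{tj}$ and $e_{tj}$ be its sign, pre-synaptic vector and error at neuron $j$. Its update ensures $s_{tj}\langle w_j^{(t)},u_{tj}\rangle\ge\mu$. By the end of the pass, this inner product has changed by
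$$I_{tj}=\sum_{t'>t\text{ stored}}e_{t'j}\langle u_{t'j},u_{tj}\rangle .$$
If $|I_{tj}|<\mu$ for all $j$, then by induction on the layer the final network reproduces the pattern and the label of example $t$. Apply Lemma C.2(b) at each neuron. The number of stored examples for which this condition fails is at most
$$\frac{\varepsilon}{R^2}\sum_j\sum_te_{tj}^2=\frac{\varepsilon}{R^2}\sum_t2F_t\le\varepsilon T,$$
where $F_t$ is the energy of update $t$.

The final error is thus at most $1/(2\Lambda)+\varepsilon$. The theorem follows from (5). ∎

### C.4 Proof of Theorem 4.2

Take $r=C_0\Lambda$, and let the pool be the given data set. The assumptions on $T$ and $m$ give $K\le4\sqrt m/\Lambda^3$. Hence $\delta(K)\le1/8$ and
$$\kappa:=2RK\,\delta(2)\le C\mu\Lambda^{-3/2}\le\mu/\Lambda .$$
With probability at least $1-C/\Lambda$, the events of Lemmas B.5 and B.6 hold, and those of Lemmas B.1 and B.4 hold for every input. None of these events involves the labels, the order or the learning rates. The rest of the proof is deterministic.

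We maintain the following invariant. Every example $i$ seen so far has been stored at each presentation, always with the same cheap pattern, and this pattern has $s_{ij}z_{ij}\ge-R$ for all $j$. Moreover,
$$w_j=w_j^{(0)}+\sum_ia_{ij}s_{ij}u_{ij},\qquad 0\le a_{ij}\le2R,$$
where $a_{ij}=0$ unless $|z_{ij}|\le R$.

By Lemma B.6, each sum has fewer than $K$ nonzero terms. So for any cheap vector $u$ of an example, the terms from the other examples contribute at most $\kappa$ to $\langle w_j,u\rangle$ in absolute value.

**First presentation.** The step is clean because $\kappa\le\mu$. By Lemmas B.4 and C.1(c), $\min F\le R^2/2=\alpha_{\rm hi}$, so the example is stored. Lemma C.1(a) and (b) show that the invariant is preserved.

**Between presentations.** For the stored pattern of example $i$,
$$s_{ij}\langle w_j,u_{ij}\rangle=s_{ij}z_{ij}+a_{ij}+J_{ij},\qquad |J_{ij}|\le\kappa . \tag{6}$$
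This is at least $\mu$ just after each presentation of $i$, and $a_{ij}$ does not change until the next one. It therefore stays at least $\mu-2\kappa>0$. So the FF pass reproduces the pattern and the label.

**Later presentations.** If $|z_{ij}|>R$, then $s_{ij}z_{ij}>R$, and (6) exceeds $\mu$. By Lemma B.1, at most $C\Lambda$ neurons remain, and each has error at most $2\kappa$. The stored pattern thus has $2F\le C\Lambda(2\kappa)^2<\mu^2$.

Consider any other pattern, at the first layer where it differs from the stored one. A differing neuron has the same prediction in both patterns, so its error is at least $2\mu-2\kappa>\mu$. Inference therefore selects the stored pattern, and the update is made.

Only neurons with $|z_{ij}|\le R$ change. At such a neuron, $a_{ij}$ increases to $\mu-s_{ij}z_{ij}-J_{ij}\le\mu+R+\kappa\le2R$. The invariant is preserved. ∎

## D Inference and Replay

Both proofs take $r=C_0\Lambda$ and use the events of Appendix C.3. The condition $T\le P/(2Q)$ and (5) give $\varepsilon<1$.

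### D.1 Proof of Proposition 4.3

(a) At every step the minimum energy is at most $R^2/2$. It is therefore enough to enumerate the prefixes whose energy is at most $R^2/2$. All of them are cheap by Lemma C.1(a).

Each prefix needs one matrix-vector product, at cost $O(m^2)$. Within a layer, the energy is a sum over neurons. The extensions of a prefix can thus be listed at cost $O(m)$ each, by branching on one neuron at a time and pruning when the cheapest completion of the layer exceeds the budget.

With probability at least $1-1/\Lambda$, the training inputs have at most $\Lambda DT$ cheap prefixes of each length. The total cost is then $O(Lm^2\Lambda DT)=O(QPT)$.

(b) Appendix C.3 uses minimality only to obtain a pattern with $2F\le R^2$ and to ensure that examples are stored. The new procedure provides both, so the error bound holds.

Consider a clean step at which some pattern $s$ has $2F(s)\le R^2$. A noisy pass produces $s$ with probability
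$$\pi(s)=\prod_{j\text{ hidden}}\frac{\exp\big(-\beta(-s_jp_j)_+^2\big)}{1+e^{-\beta p_j^2}} .$$
The product of the numerators is at least $e^{-\beta R^2}$. Since $s$ is cheap, $|p_j-z_j|\le\mu$, which gives $p_j^2\ge z_j^2/2-\mu^2$. Together with $\beta\mu^2\le\log2$, this yields $e^{-\beta p_j^2}\le2e^{-\beta z_j^2/2}$. Using also $V(s)\le R^2$,
$$\frac1{\pi(s)}\le X(x_t):=e^{2\beta R^2}\sum_{s'}e^{-\beta V(s')}\prod_{j\text{ hidden}}\big(1+2e^{-\beta z_j(s')^2/2}\big).$$
The variable $X(x_t)$ depends only on $x_t$ and the initial weights. By (3),
$$\mathbb EX(x_t)\le e^{2\beta R^2}\big(1+5/\sqrt\beta\big)^N\le e^{9r^{2/3}}.$$
So the expected total number of passes at such steps is at most $Te^{9r^{2/3}}$. On the events of Appendix C.3, every step is of this kind. Markov's inequality and $\Lambda e^{9r^{2/3}}\le Q$ finish the proof. ∎

### D.2 Proof of Proposition 4.4

Since $\alpha_t\ge\alpha_{\rm hi}$, every example is stored. Fix a neuron $j$. Put $v_t=s_{tj}u_{tj}$ and $S=\{t:|z_{tj}|\le R\}$. By Lemma B.6, $|S|<K$. By Lemma C.1(b), $\langle w_j^{(0)},v_t\rangle\ge-R$ for $t\in S$, and $\langle w_j^{(0)},v_t\rangle>R$ otherwise.

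Suppose that $\sum_ta_tv_t=0$ with $a\ge0$. Taking the inner product with $w_j^{(0)}$ gives $\|a_{S^c}\|_1\le\|a_S\|_1$.

On the other hand, the matrix with columns $v_t$ has restricted isometry constant $\delta\le1/8$ of order $2K$. By [25, Lemma 2.2], every vector $a$ in the kernel of such a matrix satisfies, for every set $S$ of size at most $K$,
$$\|a_S\|_1\le\frac{\sqrt2\,\delta}{1-\delta}\,\|a_{S^c}\|_1 .$$
The factor is less than 1, so $a=0$.

By Gordan's theorem, some $w$ has $\langle w,v_t\rangle>0$ for all $t$. After scaling, the half-spaces $\{w:\langle w,v_t\rangle\ge\mu\}$ have a common point. With the patterns fixed, replay performs cyclic projections of $w_j$ onto these half-spaces. Cyclic projections onto finitely many closed convex subsets of $\mathbb R^m$ with a common point converge to such a point [26].

Hence, after finitely many cycles, $\langle w_j,v_t\rangle>0$ for every $j$ and $t$, and this remains true afterward. The network then reproduces every pattern and every label. ∎
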